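\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Estimating person-to-person contamination in a hidden birth and death process with immigration and unknown isolation delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disease spreads from person to person at rate $\lambda$ and from the environment at rate $\nu$, and only the number of cases declared in each period is recorded. We ask what these counts reveal when the isolation and declaration mechanism is unknown: delays may be non exponential, dependent and periodic in time, and cases may be missed. We prove that the ratio $\lambda/\nu$ is determined by the law of a single count, and that no other information on $(\lambda,\nu)$ is identifiable in general. We estimate this ratio by the smallest positive root of a polynomial computed from the histogram of $n$ counts. If the tail of the counts decays geometrically with ratio $1/\rho$, the minimax quadratic risk is
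$$n^{-1}\rho^{(1/2+o(1))\log n/\log\log n},$$
and our estimator attains it. The same holds for $\lambda$ itself in the Markov model with an unknown periodic isolation rate.
\end{abstract}

\section{Introduction}

An endemic water borne disease can be fought by improving sanitation or by limiting contacts, and the right balance depends on the weights of the two routes of contamination. To measure them for typhoid fever in Mayotte, Bouzalmat, de Saporta and Manou-Abi \cite{BSM} use a linear birth and death process with immigration (LBDI), with person-to-person rate $\lambda$, isolation rate $\mu$ and exogenous rate $\nu$. The infected population is hidden, and the data are the numbers of isolations in successive periods. These authors estimate $(\lambda,\mu,\nu)$ by combining a Baum-Welch algorithm with an inversion formula, and they add an exposed compartment in \cite{BSM2}.

In this model the time to isolation is exponential, its rate never changes, and every case is declared at the moment of isolation. These are strong assumptions on the health system. Consultations follow the weekly calendar, declarations arrive late, and some never arrive. As the data are produced by this very mechanism, it is natural to ask what can be learned about $\lambda$ and $\nu$ when it is left unspecified, and at what statistical cost. Two lines of work come close to this question.

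First, there is a literature on inference for partially observed branching processes. Ball and Neal \cite{BN} describe the number of individuals alive given the detected death times, for phase-type lifetimes. Baldassarri, Mandjes and Wang \cite{BMW} obtain asymptotically normal moment estimators when an age structure is hidden, and Bracher and Held \cite{BH} fit under-reported counts given the reporting probability. In these works, as in \cite{BSM,BSM2}, the hidden mechanism has a specified form. Lambert, Alexander and Stadler \cite{LAS} compute a likelihood for arbitrary lifetimes, but their data include the genealogy of the sampled cases.

Second, the \emph{number of infected} in an LBDI process is negative binomial with shape $\nu/\lambda$ \cite{Kendall}, and this remains true for any lifetime distribution \cite{Lambert11,Zachary}. Cumulated isolation counts are not negative binomial, even for constant rates, where their generating function is known from photon counting \cite{JS}. Their law does depend on the delays. To our knowledge, estimation from such counts with unspecified delays has not been studied.

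We show that enough of the negative binomial law survives. Whatever the delays, the generating function of one count, raised to the power $-\lambda/\nu$, is an entire function whose first zero $\rho$ is simple. This identifies $\lambda/\nu$ and gives an explicit estimator with error $n^{-1/2+o(1)}$. We then show that the parametric rate is out of reach, and find the factor that is lost, including the constant in its exponent. The loss already occurs when the only change to the model of \cite{BSM} is to let $\mu$ vary within the period.

Section \ref{sec:model} defines the model and the data. The results are stated in Section \ref{sec:estim} and proved in Section \ref{sec:proof}. Section \ref{sec:ccl} discusses their scope.

\section{Model and observation framework}\label{sec:model}

We introduce the process and the counts, and then explain the idea behind the estimator. The unit of time is the counting period, for instance one week.

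\subsection{Birth and death process with immigration and general delays}

Exogenous infections form a Poisson process of rate $\nu>0$ on $\mathbb{R}$. An individual infected at time $t$ independently receives a pair $(L,S)\in(0,\infty)\times[0,\infty]$ with law $Q_t$. It infects others at rate $\lambda>0$ until its isolation at time $t+L$. It is declared at time $t+S$, or never if $S=\infty$. The kernel $Q$ is unknown and satisfies $Q_{t+1}=Q_t$.

The \emph{cluster} of an individual consists of itself and all its descendants. We write $\PP_t$ for the law of the cluster of an individual infected at $t$, $N$ for the size of the cluster, and $(L,S)$ for the delays of its first member. A \emph{model} is a triple $(\lambda,\nu,Q)$ such that
\begin{itemize}
\item[(A1)] $\sup_t\E_t[N^q]<\infty$ for all $q\geq1$;
\item[(A2)] $\int_0^1\PP_t(S<\infty)\,dt>0$, and there is $\ell_0>0$ with $\PP_t(L>\ell_0)>0$ for all $t$.
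\end{itemize}
Assumption (A1) expresses subcriticality. If $Q_t$ does not depend on $t$, both assumptions hold as soon as $L$ has moments of all orders, $\lambda\E[L]<1$ and $\PP(S<\infty)>0$.

We call a model \emph{Markov} if $S=L$ and $\PP_t(L>s)=\exp(-\int_t^{t+s}\mu)$, where $\mu$ is a positive bounded $1$-periodic function with mean $\bar\mu>\lambda$. Then (A2) is clear, and (A1) follows from Lemma \ref{lem:mom} below. The stationary process of \cite{BSM} is the Markov model with constant $\mu$.

\subsection{Cumulated declared counts}

Let $Y_j$ be the number of declarations in $(j-1,j]$. The sequence $(Y_j)_{j\in\mathbb{Z}}$ is stationary, and we observe only $Y_1,\dots,Y_n$. We set
$$\beta=\lambda/\nu,\qquad G(z)=\E[z^{Y_1}],\qquad \hat G_n(z)=\frac1n\sum_{j=1}^nz^{Y_j},$$
and write $[z^k]F$ for the $k$-th Taylor coefficient of $F$ at $0$.

\subsection{Estimation strategy}

If $Y_1$ were negative binomial with shape $1/\beta$, then $G^{-\beta}$ would be affine, and $b=\beta$ would be the first positive root of $b\mapsto[z^K]G^{-b}$ for every $K\geq2$. In our setting $G^{-\beta}$ is only entire, with coefficients that decay at least factorially. For $0<b<\beta$, however, $G^{-b}$ has a branch point at $\rho$, and its coefficients decay only geometrically. The first positive root is therefore extremely close to $\beta$ when $K$ is large. Replacing $G$ by $\hat G_n$ adds an error of about $\rho^{K/2}/\sqrt n$, and we choose $K$ just large enough to make the bias negligible.

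\section{Parameter estimation}\label{sec:estim}

We first describe the law of the counts. We then construct the estimators and show that their rate is optimal.

\subsection{Analytical structure of the law of the counts}

\begin{theorem}\label{th:law}
Consider any model and set $A=\beta\,\E[Y_1]$.
\begin{itemize}
\item[(i)] The function $G^{-\beta}$ extends from $[0,1]$ to an entire function
$$D(z)=1+\sum_{k\geq1}a_k(1-z)^k,\qquad 0\leq a_k\leq A^k/k!.$$
\item[(ii)] $D$ has a simple real zero $\rho>1$, and its other zeros have modulus larger than $\rho$.
\item[(iii)] For some $c>0$, one has $\PP(Y_1=k)\sim c\,k^{\nu/\lambda-1}\rho^{-k}$ as $k\to\infty$.
\end{itemize}
In particular, the law of $Y_1$ determines $\lambda/\nu$.
\end{theorem}

The proof is in Section \ref{sec:p1}. The identity $G=D^{-\nu/\lambda}$ has the form familiar from permanental processes and Markov loop ensembles \cite{HKPV,LeJan}, where $D$ is a determinant.

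The next statement shows that every identifiable function of $(\lambda,\nu)$ is a function of $\lambda/\nu$. It adapts a known invariance of birth and death processes with sampling \cite{Stadler}.

\begin{prop}\label{prop:only}
If $\lambda/\nu=\lambda'/\nu'$, there are models $(\lambda,\nu,Q)$ and $(\lambda',\nu',Q')$ under which the whole sequence $(Y_j)$ has the same law.
\end{prop}

\subsection{Estimators}

Let $\hat e_k(b)=[z^k]\big(\hat G_n(z)/\hat G_n(0)\big)^{-b}$. This is a polynomial in $b$. If $n_j$ is the number of observed counts equal to $j$, it is computed from $\hat e_0=1$ and
$$k\,n_0\,\hat e_k(b)=-\sum_{j=1}^k(k-j+bj)\,n_j\,\hat e_{k-j}(b).$$
Let $K_n$ be the least integer $K\geq3$ with $(K/\log K)^{2K}\geq n$, so that
$$K_n\sim\frac{\log n}{2\log\log n}.$$
We define $\hat\beta_n$ as \emph{the smallest positive root of $\hat e_{K_n}$}, and set $\hat\beta_n=1$ when this is undefined.

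For uniform statements, let $\mathcal{C}(C)$, $C>1$, be the class of models for which
$$C^{-1}\leq\lambda,\nu\leq C,\qquad \sup_t\E_t[e^{N/C}]\leq C,\qquad\rho\leq C,$$
and $\rho$ is the only zero of $D$ in the disc $|z|\leq(1+1/C)\rho$. No smoothness is imposed on $Q$. Every Markov model belongs to some $\mathcal{C}(C)$.

\begin{theorem}\label{th:upper}
For every model and every $\varepsilon>0$,
\begin{equation}\label{eq:rate}
\E\big[(\hat\beta_n-\beta)^2\wedge1\big]=O\big(n^{-1}\rho^{(1+\varepsilon)K_n}\big).
\end{equation}
The bound is uniform over $\mathcal{C}(C)$ for each $C$.
\end{theorem}

In a Markov model the three rates can be recovered, with no knowledge of the profile of $\mu$. Let $q_m=\PP(Y_1=\dots=Y_m=0)$, and let $\hat q_m$ be the proportion of empty windows among the $n-m+1$ windows of $m$ consecutive periods. Set $\hat d_m=\hat q_m^{-\hat\beta_n}$, with $\hat d_m=1$ if $m=0$ or $\hat q_m=0$. Let $(\hat x,\hat x')$ be a measurable minimizer of
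$$\max_{m=0,1}\big|\hat d_{m+2}-(x+x')\hat d_{m+1}+xx'\hat d_m\big|\quad\text{over }(x,x')\in[1,1+\hat d_1]\times[0,1],$$
and define $\hat\lambda_n=\log\hat x$, $\hat\mu_n=-\log\hat x'$ and $\hat\nu_n=\hat\lambda_n/\hat\beta_n$.

\begin{theorem}\label{th:markov}
In a Markov model there is $\gamma>0$ such that
\begin{equation}\label{eq:void}
q_m^{-\beta}=(1+\gamma)e^{\lambda m}-\gamma e^{-\bar\mu m},\qquad m\geq0.
\end{equation}
The estimators $\hat\lambda_n,\hat\mu_n,\hat\nu_n$ of $\lambda,\bar\mu,\nu$ satisfy the bound \eqref{eq:rate}. For $\hat\lambda_n$ and $\hat\nu_n$ it is uniform over the Markov models of $\mathcal{C}(C)$.
\end{theorem}

\subsection{Optimal rate}

The factor $\rho^{K_n}$ grows faster than any power of $\log n$ and slower than any power of $n$. Our main result is that no estimator avoids it, even one that uses the order of the observations.

\begin{theorem}\label{th:minimax}
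Let $\rho_*>1$. There is $C_0=C_0(\rho_*)$ such that the following holds for $C\geq C_0$. Let $\mathcal{P}$ be the set of models in $\mathcal{C}(C)$ with $\rho\leq\rho_*$, and let $\mathcal{M}$ be the set of Markov models in $\mathcal{P}$. Then each of the risks
$$\inf_{\tilde\beta}\sup_{\mathcal{P}}\E(\tilde\beta-\beta)^2,\qquad
\inf_{\tilde\beta}\sup_{\mathcal{M}}\E(\tilde\beta-\beta)^2,\qquad
\inf_{\tilde\lambda}\sup_{\mathcal{M}}\E(\tilde\lambda-\lambda)^2,$$
where the infima run over all estimators based on $Y_1,\dots,Y_n$, equals
$$\frac1n\exp\Big(\Big(\frac{\log\rho_*}{2}+o(1)\Big)\frac{\log n}{\log\log n}\Big).$$
\end{theorem}

\section{Proofs}\label{sec:proof}

The clusters of the exogenous cases form a Poisson process with intensity $\Lambda=\nu\int_{\mathbb{R}}\PP_t\,dt$, which is invariant under integer time shifts. Let $y_j$ be the number of declarations of a cluster in $(j-1,j]$. For $z\in[0,1]$,
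\begin{equation}\label{eq:poisson}
G(z)=\exp\int(z^{y_1}-1)\,d\Lambda.
\end{equation}
By periodicity, for $q\geq0$,
\begin{equation}\label{eq:palm}
\int N^qy_1\,d\Lambda=\nu\int_0^1\E_t\Big[N^q\sum_jy_j\Big]dt\leq\nu\sup_t\E_t[N^{q+1}].
\end{equation}
Taking $q=0$ and using (A1) and (A2), we get $0<\E[Y_1]<\infty$.

\subsection{Proof of Theorem \ref{th:law} and Proposition \ref{prop:only}}\label{sec:p1}

We need two lemmas. The first is a time-dependent version of the contour description of splitting trees \cite{Lambert10}, which was applied to sampled cases in \cite{LAS}.

\begin{lemma}\label{lem:contour}
Let $\nu=\lambda$ and $b\in\mathbb{R}$. The members of the clusters started before time $b$ can be listed so that their infection times and delays $(T_k,L_k,S_k)_{k\geq1}$ have the following property. Set $B_0=b$ and $B_k=T_k+L_k$. Given the first $k$ triples, $B_k-T_{k+1}$ is exponential with rate $\lambda$. Given also $T_{k+1}$, the pair $(L_{k+1},S_{k+1})$ has law $Q_{T_{k+1}}$.
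\end{lemma}

\begin{proof}
View the exogenous cases as the children of a root that is infectious during $(-\infty,b)$. Explore the tree depth first, taking the children of each individual from the latest to the earliest. Clusters are finite, so everyone is reached.

When the $k$-th individual is revealed, the intervals not yet searched for children are its own infectious period and, for each of its ancestors, the part of the infectious period that precedes the infection of the next member of the lineage. These intervals partition $(-\infty,B_k)$, up to endpoints. Given what has been revealed, the infections on them form a Poisson process of rate $\lambda$. The next individual is the latest of these.
\end{proof}

The second lemma is a uniform version of Darboux's classical estimate, see \cite{FS}.

\begin{lemma}\label{lem:darboux}
Let $g$ be analytic with $|g|\leq M$ on $|\zeta|\leq1+\delta$. As $k\to\infty$,
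$$k^{a+1}[\zeta^k]\big((1-\zeta)^ae^{ag(\zeta)}\big)\longrightarrow e^{ag(1)}/\Gamma(-a),$$
uniformly over such $g$ and over $a$ in bounded subsets of $\mathbb{C}$.
\end{lemma}

\begin{proof}
Let $b_k(a)=[\zeta^k](1-\zeta)^a$. By Gauss's product formula, $k^{a+1}b_k(a)\to1/\Gamma(-a)$ locally uniformly. Hence $k^{a+1}b_{k-j}(a)$ has the same limit for fixed $j$, and it is $O((j+1)^{|a|+1})$ for $0\leq j\leq k$. The $j$-th coefficient of $e^{ag}$ is $O((1+\delta)^{-j})$. The result follows by dominated convergence in the Cauchy product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
\textit{Step 1. A linear equation.} Fix $z\in[0,1]$ and set
$$u(t)=1-\E_t[z^{y_1}],\qquad w(t)=\exp\Big(\lambda\int_t^\infty u\Big),\qquad v=uw.$$
By \eqref{eq:poisson}, $w$ is bounded and $w(-\infty)=G(z)^{-\beta}$. Moreover $w(t)=1+\lambda\int_t^\infty v$. Under $\PP_t$, let $I=\one_{\{t+S\in(0,1]\}}$. The branching property gives $1-u(t)=\E_t[z^I\exp(-\lambda\int_t^{t+L}u)]$. Multiplying by $w(t)$, we obtain
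\begin{equation}\label{eq:linear}
v(t)=w(t)-\E_t[z^Iw(t+L)].
\end{equation}
This reads $v=Mv+(1-z)f$, where
$$Mv(t)=\lambda\,\E_t\int_t^{t+L}v,\qquad f(t)=\E_t[I\,w(t+L)].$$
Now $M^j1(t)$ is the mean size of generation $j$, which tends to $0$ by (A1). Since $v$ is bounded, $v=(1-z)\sum_{j\geq0}M^jf$.

Let $U(t,s)\,ds$ be the mean number of infections in $ds$ when exogenous cases arrive at rate $\lambda$ during $(t,\infty)$ only. Then $U(t,s)\leq U(s):=U(-\infty,s)$. Integrating the series for $v$ yields
$$w=1+(1-z)Vw,\qquad V\phi(t)=\int_t^\infty U(t,s)\,\E_s[I\,\phi(s+L)]\,ds,\quad t\in[-\infty,\infty).$$
The measure $\kappa(ds,d\ell)=U(s)\,ds\,\PP_s(I=1,L\in d\ell)$ is the intensity of the cases declared in $(0,1]$ when $\nu=\lambda$, so its mass is $A$. Let $\bar\kappa(t)$ be the mass of $\{s>t\}$. As $\bar\kappa$ is continuous and nonincreasing, induction gives $0\leq V^k1\leq\bar\kappa^k/k!$. Thus $w=\sum_k(1-z)^kV^k1$, which proves (i) with $a_k=V^k1(-\infty)$.

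\textit{Step 2. The first zero.} The function $D$ does not depend on $\nu$, so we may take $\nu=\lambda$, and then $G=1/D$. Apply Lemma \ref{lem:contour} with $b=1$ and keep only the individuals declared in $(0,1]$. Their pairs $(T_k,L_k)$ form a killed Markov chain of length $Y_1$.

For any starting level $b$, the mean number of retained pairs in a set $E$ is at most $\kappa(E)$. The initial law and the transition kernel of the chain therefore have densities $\pi$ and $J$ with respect to $\kappa$, with values in $[0,1]$. In particular $J$ defines a Hilbert--Schmidt operator on $L^2(\kappa)$, and
$$\PP(Y_1\geq k)=\langle\pi,J^{k-1}1\rangle,\qquad k\geq1.$$
By (A2), from any level the sequence $(B_k)$ can rise by $\ell_0/2$ in one step, so it exceeds $1$ with positive probability. The next infection time then has a positive density on $(-\infty,1]$. Hence every set of positive $\kappa$-measure is accessible from every state, and $J$ is irreducible. Furthermore, choose a rational $s$ such that $E_0=\{(t,\ell):t<s<t+\ell\}$ has positive measure. A single step of the exploration shows that $J>0$ a.e.\ on $E_0\times E_0$.

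Jentzsch's theorem \cite[Theorem V.6.6]{Schaefer} states that a compact operator on $L^2(\kappa)$ with a nonnegative irreducible kernel has spectral radius $\sigma>0$, and that $\sigma$ is an eigenvalue whose eigenspace is spanned by an a.e.\ positive function. Let $\phi$ and $\phi^*$ be these functions for $J$ and its adjoint. Since $\langle\phi^*,\phi\rangle>0$, the eigenvalue $\sigma$ is algebraically simple.

Suppose that $Jh=\omega\sigma h$ with $|\omega|=1$ and $h\neq0$. Then $\sigma|h|\leq J|h|$, and pairing with $\phi^*$ forces equality. So $|h|$ is a multiple of $\phi$, and the phase of $h$ is multiplied by $\omega$ along almost every pair where $J>0$. On $E_0\times E_0$ this gives $\omega=1$. By compactness, it follows that
$$\PP(Y_1\geq k)=c\,\sigma^k+O(\sigma_1^k),\qquad c>0,\quad 0<\sigma_1<\sigma,$$
and $\sigma<1$ because $Y_1$ is finite. Thus $1/D(z)=1+(z-1)\sum_{k\geq1}\PP(Y_1\geq k)z^{k-1}$ extends to $|z|<1/\sigma_1$ with a single pole, which is simple and located at $\rho=1/\sigma$. This proves (ii).

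\textit{Step 3. The tail.} By (ii) we can write
\begin{equation}\label{eq:factor}
D(\rho\zeta)/D(0)=(1-\zeta)e^{g(\zeta)},\qquad g(0)=0,
\end{equation}
where $g$ is analytic on a disc of radius larger than $1$ and real on the real axis. Lemma \ref{lem:darboux} with $a=-1/\beta$ gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:only}]
Let $L$ be exponential with rate $\mu>\lambda$. Independently, let $S=L$ with probability $p$ and $S=\infty$ otherwise. When $\nu=\lambda$, Lemma \ref{lem:contour} with $b=n$ lists the declaration times as the successive positions of a random walk started at $n$. Its step is a geometric sum of differences of exponential variables, and its characteristic function $\varphi$ satisfies
$$\frac1{\varphi(\theta)}-1=\frac{(1-i\theta/\mu)(1+i\theta/\lambda)-1}{p}=\frac{\theta^2+i\theta(\mu-\lambda)}{p\lambda\mu}.$$
For general $\nu$, the joint generating function of $(Y_1,\dots,Y_n)$ is raised to the power $1/\beta$. The law of the counts thus depends only on $(\beta,\mu-\lambda,p\lambda\mu)$. It suffices to take $\mu=\lambda+1$, $\mu'=\lambda'+1$ and $p,p'\in(0,1]$ with $p\lambda\mu=p'\lambda'\mu'$.
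\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

In this subsection, constants depend on the fixed exponents and on the model. They depend on the model only through $C$ if it lies in $\mathcal{C}(C)$.

We first record some bounds. By \eqref{eq:palm}, $A$ is bounded. Theorem \ref{th:law}(i) gives $|D(z)-1|\leq e^{A|1-z|}-1$, so that $\rho\geq1+(\log2)/A$, and also $1\leq D(0)\leq e^A$. In \eqref{eq:factor}, the maximum principle bounds $\operatorname{Re}g$ from above on a disc of radius larger than $1$, namely $1+1/C$ in the uniform case. The Borel--Carath\'eodory inequality then bounds $|g|$ on an intermediate disc. Consequently Lemma \ref{lem:darboux} applies uniformly, and $\log G$ is bounded on $|z|\leq\rho^\theta$ for each fixed $\theta<1$. The Taylor series of $G$ and $\log G$ converge for $|z|<\rho$, so \eqref{eq:poisson} holds on that disc.

\begin{lemma}\label{lem:var}
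Let $0<\theta<1/2$ and $R=\rho^\theta$. Then $\E\sup_{|z|\leq R}|\hat G_n(z)-G(z)|^2\leq c/n$. Moreover $\E(\hat q_m-q_m)^2\leq c/n$ for $m\leq3\leq n$.
\end{lemma}

\begin{proof}
For $|z|\leq R$, the exponential formula for Poisson processes gives
$$\E[z^{Y_1}\bar z^{Y_j}]-|G(z)|^2=|G(z)|^2(e^{c_j}-1),\qquad c_j=\int(z^{y_1}-1)(\bar z^{y_j}-1)\,d\Lambda.$$
We have $|z^y-1|\leq2R^y\one_{\{y\geq1\}}$ and $2R^{y_1+y_j}\leq R^{2y_1}+R^{2y_j}$. A cluster has declarations in at most $N$ periods, so shift invariance yields
$$\sum_{j\in\mathbb{Z}}|c_j|\leq4\int R^{2y_1}N\one_{\{y_1\geq1\}}\,d\Lambda
\leq4\Big(\log\frac{G(R^{2p})}{G(0)}\Big)^{1/p}\Big(\int N^qy_1\,d\Lambda\Big)^{1/q}.$$
Here $p,q>1$ are conjugate exponents with $2\theta p<1$. The right-hand side is bounded by \eqref{eq:palm}, hence $\E|\hat G_n(z)-G(z)|^2\leq c/n$. To bound the supremum, apply this with a slightly larger $\theta$ and use Cauchy's formula.

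For $\hat q_m$, take $z=0$ and replace $y_j$ by $y_j+\dots+y_{j+m-1}$. Then $\sum_j|c_j|\leq m^2\int Ny_1\,d\Lambda$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume $\varepsilon<1$. Let $K=K_n$, $R=\rho^{1/2-\varepsilon/4}$ and
$$\xi_n=K^3(\rho/R)^K\sup_{|z|\leq R}|\hat G_n(z)-G(z)|.$$
By Lemma \ref{lem:var}, $\E[\xi_n^2]\leq c\,n^{-1}\rho^{(1+\varepsilon)K}$. It is therefore enough to prove, for large $n$, that
\begin{equation}\label{eq:goal}
|\hat\beta_n-\beta|\wedge1\leq c\,(\xi_n+n^{-1/2}).
\end{equation}
In doing so we may assume that $\xi_n$ is smaller than a suitable constant.

Let $e_K(b)=[z^K](G(z)/G(0))^{-b}$. For complex $a$ with $|a|\leq3/2$, set
$$f_n(a)=\rho^KK^{a+1}e_K(\beta a),\qquad\hat f_n(a)=\rho^KK^{a+1}\hat e_K(\beta a).$$
On $|z|\leq R$, the function $\log G$ is bounded and $\hat G_n$ is close to $G$. So $\hat G_n$ has no zero there, and the normalized powers defining $\hat e_K(\beta a)$ and $e_K(\beta a)$ differ by at most $c\sup|\hat G_n-G|$. Cauchy's inequality gives $|\hat f_n-f_n|\leq c\,\xi_n$.

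By \eqref{eq:factor} and Lemma \ref{lem:darboux}, $f_n(a)$ converges uniformly to $e^{ag(1)}/\Gamma(-a)$. This limit is bounded away from zero on $|a|=3/2$, and has exactly two zeros inside, at $0$ and $1$, both simple. By Rouch\'e's theorem, $\hat f_n$ also has exactly two zeros inside. One of them is $0$. The other, $\hat a$, is real because $\hat e_K$ has real coefficients. The minimum modulus principle, applied to $\hat f_n(a)/(a(a-\hat a))$, gives
$$|\hat a-1|\leq c\,|\hat f_n(1)|\leq c\,(\xi_n+|f_n(1)|).$$
Theorem \ref{th:law}(i) implies $|[z^K]D|\leq\sum_k\binom kKA^k/k!=e^AA^K/K!$. Since $K!\geq(K/e)^K\geq\sqrt n\,((\log K)/e)^K$, we get
$$|f_n(1)|\leq K^2e^A(\rho A)^K/K!=o(n^{-1/2}).$$
In particular $\hat a>0$. Hence $\hat\beta_n=\beta\hat a$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:markov}}

We first check that Markov models satisfy (A1), in a uniform way that will also serve for the lower bound.

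\begin{lemma}\label{lem:mom}
If $\lambda\leq\lambda^*$ and $\bar\mu-\lambda\geq s>0$ in a Markov model, then $\sup_t\E_t[e^{N/C}]\leq C$ for some $C$ depending only on $\lambda^*$ and $s$.
\end{lemma}

\begin{proof}
Look at the cluster at times $t,t+1,t+2,\dots$. Over one period, an infectious individual and its descendants cause $Z$ new infections and leave $X$ infectious individuals. We have $\E[X]=e^{\lambda-\bar\mu}\leq e^{-s}$ and $X\leq1+Z$. By comparison with a Yule process, $1+Z$ is dominated by a geometric variable with mean $e^{\lambda^*}$.

Choose $a$ with $e^{\lambda^*}+ae^{-s}\leq a-1$. For small $\theta>0$, depending only on $\lambda^*$ and $s$,
$$\E[e^{\theta(Z+aX)}]\leq1+\theta(a-1)+O(\theta^2)\leq e^{\theta a}.$$
Let $Z_k$ be the number of new infections up to time $t+k$, and $X_k$ the number infectious at that time. Then $e^{\theta(Z_k+aX_k)}$ is a supermartingale, and Fatou's lemma gives $\E_t[e^{\theta(N-1)}]\leq e^{\theta a}$.
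\end{proof}

\begin{proof}[Proof of Theorem \ref{th:markov}]
\textit{Step 1. Empty windows.} Let $d_m=q_m^{-\beta}$. The derivation of \eqref{eq:linear} applies with $z=0$ and the window $(0,m]$ in place of $(0,1]$, and then $d_m=w(-\infty)$. Set $h(t)=\E_t[(1-I)w(t+L)]$. We have $w(m)=h(m)=1$ and, almost everywhere,
$$w'=-\lambda(w-h),\qquad h'=\mu\,\big(h-w\one_{\{t\notin(0,m]\}}\big).$$
On $(0,m]$ this system is triangular and periodic. Going back from one integer to the previous one multiplies $(w,h)$ by a fixed matrix with eigenvalues $x=e^\lambda$ and $x'=e^{-\bar\mu}$. On $(-\infty,0)$ we have $(w-h)'=(\mu-\lambda)(w-h)$, so that
$$d_m=w(0)+\big(w(0)-h(0)\big)\,\lambda\int_{-\infty}^0e^{-\int_t^0(\mu-\lambda)}\,dt.$$
Thus $d_m$ is a fixed linear combination of $x^m$ and $x'^m$. As $d_0=1$, this gives \eqref{eq:void} for some real $\gamma$.

By periodicity, the clusters whose last declaration falls in $(0,1]$ have $\Lambda$-measure $\nu$. A cluster can also have declarations both in $(0,1]$ and later. Hence $-\log q_1=\Lambda(y_1\geq1)>\nu$, that is $d_1>x$. Since $d_1-x=\gamma(x-x')$, we get $\gamma>0$.

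\textit{Step 2. Inversion.} Let $\epsilon_n=\max_{m\leq3}|\hat d_m-d_m|$. As $q_m\geq e^{-m\E[Y_1]}$, Theorem \ref{th:upper} and Lemma \ref{lem:var} show that $\E[\epsilon_n^2\wedge1]$ obeys the bound \eqref{eq:rate}, uniformly over $\mathcal{C}(C)$.

If $\epsilon_n\leq1$, the true pair $(x,x')$ is admissible in the minimization and gives a value $O(\epsilon_n)$. With $P(s)=(s-\hat x)(s-\hat x')$, we deduce that
$$(1+\gamma)x^mP(x)-\gamma x'^mP(x')=O(\epsilon_n),\qquad m=0,1.$$
Eliminating each term in turn gives
$$(1+\gamma)(x-x')P(x)=O(\epsilon_n),\qquad\gamma(x-x')P(x')=O(\epsilon_n).$$
Both $x-x'$ and $x-\hat x'$ are at least $e^\lambda-1$. So $\hat x-x=O(\epsilon_n)$, uniformly over $\mathcal{C}(C)$. Likewise $\hat x-x'\geq1-x'>0$ gives $\hat x'-x'=O(\epsilon_n)$ for a fixed model. The bounds for the three estimators follow.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax}}

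\begin{proof}
The upper bounds follow from Theorems \ref{th:upper} and \ref{th:markov}, after projecting the estimators onto $[C^{-2},C^2]$. For the lower bounds we build two models of $\mathcal{M}$ that cannot be distinguished.

\textit{Step 1. Screening schemes.} Given real numbers $z_0,\dots,z_K>1$, set
$$D(z)=\prod_{j=0}^K\frac{z_j-z}{z_j-1},\qquad\lambda=\log D(0).$$
Cut each period into intervals of lengths $\tau_j=\lambda^{-1}\log(z_j/(z_j-1))$, and isolate and declare all infectious individuals at the end of each interval. During an interval, the infected population is a pure birth process with immigration started from $0$. Its final value has generating function
$$\big(e^{\lambda\tau_j}-(e^{\lambda\tau_j}-1)z\big)^{-\nu/\lambda}=\Big(\frac{z_j-z}{z_j-1}\Big)^{-\nu/\lambda}.$$
Hence the counts are i.i.d.\ with generating function $D^{-\nu/\lambda}$. These schemes do not satisfy (A2), and we replace them by Markov models in Step 4.

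\textit{Step 2. Two polynomials with real zeros.} Fix $\rho\in(\sqrt{\rho_*},\rho_*)$ and $\varepsilon\in(0,1/2)$. Below, $n$ is large and $c$ depends only on $\rho$ and $\varepsilon$. Let $K$ be the largest integer with $(K\log K)^{2K}\leq n$, so that $K\sim K_n$, and let
$$\delta=n^{-1/2}\rho^{(1/2-\varepsilon)K}.$$
Then $\delta(MK)^K\to0$ for every constant $M$. Define
$$\Pi_0(z)=\prod_{j=1}^K\frac{K+j-z}{K+j-1},\qquad D_0(z)=\frac{\rho-z}{\rho-1}\,\Pi_0(z).$$
Note that $\Pi_0(0)=2$. On the disc $|z|\leq\rho_1:=\rho^{1-\varepsilon/2}$, the logarithms of $\Pi_0$ and $D_0$ that vanish at $1$ are bounded uniformly in $K$. Therefore
$$H(z)=\Pi_0(z)\,\frac{D_0(z)^\delta-1}{1-z}$$
is analytic and bounded by $c\delta$ on this disc. Its Taylor coefficients are real, and $|[z^k]H|\leq c\delta\rho_1^{-k}$. Let $\tilde H$ be its Taylor polynomial of degree $K-1$, and set
$$\Pi_1=\Pi_0+(1-z)\tilde H,\qquad D_1(z)=\frac{\rho-z}{\rho-1}\,\Pi_1(z).$$
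Then
\begin{equation}\label{eq:diff}
D_1-D_0^{1+\delta}=\frac{(\rho-z)(1-z)}{\rho-1}\,(\tilde H-H).
\end{equation}
In particular $D_1(1)=1$ and $D_1(0)=D_0(0)^{1+\delta}$.

At the points $s_j=K+j+\frac12$, $0\leq j\leq K$, the polynomial $\Pi_0$ has sign $(-1)^j$, and
$$|\Pi_0(s_j)|\geq\frac{2^{-K}j!\,(K-j)!}{(2K)^K}\geq\frac{4^{-K}K!}{(2K)^K}\geq(8e)^{-K}.$$
On the other hand, $|\Pi_1(s_j)-\Pi_0(s_j)|\leq c\delta K(3K)^K=o((8e)^{-K})$. So $\Pi_1$ alternates in sign at these points. Its degree is at most $K$, hence it has exactly $K$ zeros, all real and larger than $K$.

By Step 1, $D_0$ and $D_1$ come from screening schemes with
$$\lambda_0=\log\frac{2\rho}{\rho-1},\qquad\lambda_1=(1+\delta)\lambda_0.$$
We take $\nu=\lambda_0$ in both. Then $\beta_0=1$ and $\beta_1=1+\delta$, and the generating functions are $G_0=1/D_0$ and $G_1=D_1^{-1/(1+\delta)}$.

\textit{Step 3. The two laws are close.} On $|z|\leq\sqrt\rho$, the right-hand side of \eqref{eq:diff} is bounded in modulus by
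$$c\delta(\sqrt\rho/\rho_1)^K=c\,n^{-1/2}\rho^{-\varepsilon K/2}.$$
As $\log D_0$ is bounded there, $|G_1-G_0|$ satisfies a bound of the same form. Let $p_{i,k}=[z^k]G_i$. Under $G_0$, a count is the sum of a geometric variable and an independent variable that vanishes with probability $1/\Pi_0(0)=1/2$. Thus $p_{0,k}\geq\frac12(1-1/\rho)\rho^{-k}$. Parseval's identity on the circle $|z|=\sqrt\rho$ gives
$$\chi^2:=\sum_k\frac{(p_{1,k}-p_{0,k})^2}{p_{0,k}}\leq c\sum_k\rho^k(p_{1,k}-p_{0,k})^2\leq c\,n^{-1}\rho^{-\varepsilon K}.$$
The chi-square divergence between the two laws of $(Y_1,\dots,Y_n)$ is $(1+\chi^2)^n-1$, which tends to $0$. So does their total variation distance.

\textit{Step 4. Markov approximation.} Fix $n$ and one of the two schemes. Call the intervals of length $\eta$ that end at the screening times \emph{spikes}. Keep $\lambda$ and $\nu$, and use the isolation rate $\mu_\eta$ equal to $\eta^{-2}$ on the spikes and to $\eta$ elsewhere. For small $\eta$ we have $\bar\mu_\eta\geq1/\eta\geq\lambda+1$. The rates $\lambda$ and $\nu$ lie in a compact subset of $(0,\infty)$ that depends only on $\rho_*$. Lemma \ref{lem:mom} therefore applies with a constant depending only on $\rho_*$.

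As $\eta\to0$, the mean number of infectious individuals at time $0$, which is $\nu\int_{-\infty}^0\exp(\int_t^0(\lambda-\mu_\eta))\,dt$, tends to $0$. From an empty population, the infections during $(0,n]$ are dominated by a pure birth process with immigration that does not depend on $\eta$. So, with probability tending to $1$, no infection occurs in a spike, no isolation occurs outside the spikes, and each spike isolates everyone. The law of $(Y_1,\dots,Y_n)$ thus converges in total variation to its law under the scheme.

In particular the entire function $D_\eta$ of the Markov model converges to $D_i$ on $[0,1]$. By Theorem \ref{th:law}(i) and Vitali's theorem, it converges locally uniformly on $\mathbb{C}$. Since $K>2\rho_*$, Hurwitz's theorem shows that for small $\eta$ the function $D_\eta$ has a single zero in $|z|\leq2\rho_*$, and that this zero tends to $\rho<\rho_*$. The Markov model then belongs to $\mathcal{M}$ for every $C\geq C_0(\rho_*)$.

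\textit{Step 5. Conclusion.} Choosing $\eta$ small enough for each $n$, we obtain two models of $\mathcal{M}$ whose samples are at total variation distance $o(1)$. Their values of $\beta$ differ by $\delta$, and their values of $\lambda$ by $\lambda_0\delta$. By Le Cam's two-point argument \cite[Chapter 2]{Tsybakov}, any estimator errs by at least half the difference, with probability at least $1/2-o(1)$, under one of them. Each of the three risks is therefore at least a positive constant times $\delta^2=n^{-1}\rho^{(1-2\varepsilon)K}$. Letting $\varepsilon\to0$ and $\rho\to\rho_*$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:ccl}

The ratio of the person-to-person rate to the exogenous rate can be estimated from cumulated declared counts without modeling isolation or declaration. The cost, relative to the parametric quadratic risk, is a factor $\rho^{(1/2+o(1))\log n/\log\log n}$.

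These results are asymptotic, and we have not studied finite samples. For the $1816$ daily counts of \cite{BSM}, $K_n$ is only $4$. For such series, the inequalities of Theorem \ref{th:law}(i) may be of more immediate use. For instance, $a_2\geq0$ means that in every model
$$\frac\lambda\nu\geq\frac{\operatorname{Var}(Y_1)-\E[Y_1]}{\E[Y_1]^2}.$$
On the histogram published in \cite{BSM}, the empirical value of the right-hand side is about $3.5$, while the ratio fitted there is about $3.2$. Both figures are subject to sampling error.

Two questions remain open. Our lower bound uses isolation rates that vary sharply within the period, and we do not know whether the parametric rate is attainable when $Q_t$ is arbitrary but constant in time. Also, equation \eqref{eq:linear} relies on individuals being infectious from the moment of infection, so the exposed compartment of \cite{BSM2} would require a different argument.

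\end{document}
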